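\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Minimax rates for learning mixtures of S.D.E.s\\ from short unlabeled paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

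\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a mixture of $K$ diffusion processes from $N$ independent unlabeled paths. The components have unknown periodic $\beta$-H\"older drifts on $\R^d$ and arbitrary unknown initial distributions. The time horizon is fixed and may be arbitrarily short. Without any separation between the components, we prove that the minimax Wasserstein rate for the mixing distribution is $N^{-\beta/(4\beta+d)}+N^{-1/(4K-2)}$. We also determine the rate for every number of well separated components. When all of them are separated it is $N^{-\beta/(2\beta+d)}$, as if the labels were observed. A single estimator attains all these rates with no logarithmic factor. It rests on a signed reweighting under which consecutive pieces of one short path behave, in expectation, like independent stationary paths.
\end{abstract}

{\bf Keywords.} Mixtures of dynamical systems, Diffusion process, Minimax rate, Method of moments, Trajectory clustering.

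\section{Introduction}

Many data sets consist of a large number of short trajectories, such as tracks of cells, follow-ups of patients or sessions of users. The population is often heterogeneous, and the group to which a trajectory belongs is not recorded. Learning a mixture of dynamical systems from such data has therefore become a standard question in learning theory \citep{gupta,chenpoor,kausik,bakshi}. Its finite-sample theory has been developed for linear dynamics and for finite state spaces. Most of it also requires separated components and trajectories longer than the mixing time.

This paper treats nonlinear, nonparametric dynamics without either requirement. Each path solves the stochastic differential equation (s.d.e.)
\begin{equation}\label{eq:model}
dX_t=b_Y(X_t)\,dt+dW_t,\qquad t\in[0,T],
\end{equation}
where $W$ is a Brownian motion in $\R^d$ and the label $Y\in\{1,\dots,K\}$ is hidden. The horizon $T$ is fixed, so no path can be reliably assigned to its component. We ask how accurately the drifts $b_k$ and the weights $p_k=\P(Y=k)$ can be recovered from $N$ paths, and we answer this question up to constants.

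The obstacle is dependence along the path. If each individual provided $2K-1$ independent stationary pieces, products of functions of these pieces would give unbiased estimates of the moments of the mixing distribution. Consecutive pieces of a short path are neither independent nor stationary. The resulting bias depends on the unknown drift of the unknown component, and it does not decrease with $N$. We show that it can be made negligible without lengthening the path.

\subsection{Related works}

\citet{chenpoor} learn separated mixtures of linear systems from trajectories that exceed the mixing time, and leave other classes of time series open. \citet{bakshi} replace strong separation by a nondegeneracy condition, still for linear systems. For finite Markov chains, \citet{kausik} and \citet{lee} obtain clustering guarantees, again beyond the mixing time. Very short trails identify mixtures of finite chains under rank conditions \citep{kasahara,gupta,spaeh23}, and \citet{spaeh24} carry both approaches over to continuous time. For diffusions, \citet{delattre} prove consistency in a parametric mixture model. \citet{kusano} cluster a fixed number of paths by their constant volatilities and leave the use of the drift to future work. To our knowledge, no rate of convergence was known for~\eqref{eq:model} with nonparametric drifts and hidden labels, even under separation.

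The closest sharp results concern Gaussian and other parametric mixtures. In dimension one, the rate around a mixture with $K_0$ separated components is $N^{-1/(4(K-K_0)+2)}$ \citep{heinrich,wuyang}. For Gaussian location mixtures in dimension $p\le N$, \citet{doss} obtain the worst-case rate $(p/N)^{1/4}+N^{-1/(4K-2)}$ and leave adaptation to separation open. We follow their plan of estimating first a subspace and then finitely many moments. Our moment inequality refines the interpolation argument of \citet{wuyang}. Both papers have exactly unbiased moment estimators at their disposal, as do \citet{rabani} and \citet{vandermeulen} for groups of $2K-1$ independent observations. We have no such estimators.

Several other ideas are borrowed. The fitting criterion is of the minimum distance type of \citet{yatracos}. From the supervised classification of diffusion paths \citep{ddm,dem} we take the discretized Girsanov score, and the passage from uniform nets of drifts to nets on path space. Reweighting short trajectories to recover stationary averages is used in molecular simulation \citep{russo}, and approximate solutions of the Poisson equation are classical control variates \citep{henderson}. The product form of our bias is akin to multiple robustness \citep{hanwang} and to iterated debiasing in off-policy evaluation \citep{shi}.

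\subsection{Main contribution}

\begin{enumerate}
\item[i)] We construct bounded statistics of a short path whose expectations approximate products of stationary averages. The error is an arbitrarily high power of the distance from the true dynamics to the nearest of finitely many guesses. It is uniform in the starting point, and one need not know which guess is the nearest.
\item[ii)] For every $T>0$, $d\ge1$, $\beta>0$ and $K\ge2$, we prove that the minimax rate for the mixing distribution in~\eqref{eq:model} is $N^{-\beta/(4\beta+d)}+N^{-1/(4K-2)}$. No separation, rank condition, lower bound on the weights or stationarity is assumed.
\item[iii)] If $K_0<K$ components are separated, the minimax rate is $N^{-\beta/(4\beta+d)}+N^{-1/(4(K-K_0)+2)}$. If $K_0=K$, it is $N^{-\beta/(2\beta+d)}$. Our estimator attains these rates without knowing $K_0$ or the separation.
\item[iv)] For separated mixtures, we deduce a clustering rule whose excess risk over the Bayes classifier is at most of order $N^{-\beta/(2\beta+d)}$.
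\end{enumerate}
The upper bounds follow from a theorem on mixtures of Markov chains with a general state space. They allow for discrete observations at the price of an additive term.

\subsection{Outline of the paper}

Section~\ref{sec:model} describes the model and reduces it to a Markov chain. Section~\ref{sec:proc} builds the estimator and states the general risk bound. The minimax rates are given in Section~\ref{sec:rates}, clustering is treated in Section~\ref{sec:clust}, and Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the Appendix.

\paragraph*{Notations.}
We write $[K]=\{1,\dots,K\}$. For a signed measure $S$, we set $S\phi=\int\phi\,dS$ and $\|S\|=\sup_{|\phi|\le1}S\phi$. The image of a measure $G$ under a map $z$ is $z_\#G$. All Wasserstein distances are of order one. The constants $C$ and $\kappa$ are positive and may change from line to line. They depend only on $(K,d,\beta,R,T)$ for diffusions, and only on $(K,\Lambda,A,\rho)$ under Assumption~\ref{ass:chain}. Further dependence is shown by a subscript.

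\section{Model and assumptions}\label{sec:model}

\subsection{Mixture setup for S.D.E. paths}

Fix $K\ge2$ and $T>0$. A label $Y$ is drawn with probabilities $p_1,\dots,p_K\ge0$. Given $Y=k$, the point $X_0$ has an arbitrary distribution $\nu_k$, and $X$ solves~\eqref{eq:model} with $W$ independent of $(Y,X_0)$. The unknown parameter is $\sM=(p_k,b_k,\nu_k)_{k\in[K]}$. We observe $N$ independent copies of $(X_{i\Delta})_{0\le i\le n}$, where $\Delta=T/n$. The value $\Delta=0$ stands for continuous observation.

\paragraph*{Loss function.}
Components may coincide or have tiny weights, so the target is the mixing distribution
\[
G=\sum_{k=1}^Kp_k\delta_{b_k}.
\]
The loss $\cW(\wh G,G)$ is the Wasserstein distance for the ground metric $\|b-b'\|_1=\int_{[0,1]^d}|b-b'|$.

\subsection{Main assumptions}

\begin{assumption}\label{ass:holder}
Each $b_k$ belongs to $\Sigma(\beta,R)$, where $\beta,R>0$. This is the set of $\Z^d$-periodic maps $b:\R^d\to\R^d$ whose partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $R$, those of the highest order being $(\beta-\lceil\beta\rceil+1)$-H\"older with constant $R$.
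\end{assumption}

Since the drifts are bounded, \eqref{eq:model} has a unique weak solution. Let $\cM$ be the set of all parameters satisfying Assumption~\ref{ass:holder}. For $K_0\in[K]$ and $\gamma\in(0,1]$, let $\cM(K_0,\gamma)$ be the subset on which, after relabeling,
\begin{equation}\label{eq:sep}
p_k\ge\gamma\quad(k\le K_0),\qquad \|b_k-b_l\|_1\ge\gamma\quad(k<l\le K_0).
\end{equation}
Nothing is required of the other components. In particular $\cM(1,1/K)=\cM$. The discretization error will be measured by
\[
e_\Delta=\Delta^{\min(\beta,1)/2}.
\]

\subsection{Reduction to a Markov chain of blocks}

Let $\mathcal X$ and $\Xi$ be Polish spaces, and let $\lambda$ be a probability measure on $\mathcal X$. An element $\xi\in\Xi$ is called a \emph{block}. It has an initial state $\xi^-$ and a final state $\xi^+$ in $\mathcal X$, which are measurable functions of $\xi$. For each $\theta$ in a set $\Theta$, let $(P^x_\theta)_{x\in\mathcal X}$ be a Markov kernel from $\mathcal X$ to $\Xi$ such that $\xi^-=x$ under $P^x_\theta$. A trajectory started at $x$ is generated by $\xi_1\sim P_\theta^x$ and $\xi_{j+1}\sim P_\theta^{\xi_j^+}$.

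\begin{assumption}\label{ass:chain}
There are $\Lambda\ge2$ and $A,\rho>0$ such that the following hold.
\begin{enumerate}
\item Under $P_\theta^x$, the state $\xi^+$ has a $\lambda$-density $q_\theta(x,\cdot)$, and $1/\Lambda\le q_\theta\le\Lambda$.
\item Let $\pi_\theta$ be the invariant density of $q_\theta$, and define the stationary block law and the associated pseudo-metric by
\[
S_\theta=\int P^x_\theta\,\pi_\theta(x)\lambda(dx),\qquad D(\theta,\theta')=\|S_\theta-S_{\theta'}\|.
\]
For each $u\in(0,1]$, the space $(\Theta,D)$ has a $u$-net $\cN_u\subset\Theta$ with $\log|\cN_u|\le Au^{-\rho}$.
\end{enumerate}
\end{assumption}

By Doeblin's theorem, the first item implies that $\pi_\theta$ exists, is unique and takes values in $[1/\Lambda,\Lambda]$.

For diffusions, fix an integer $L\le n$ and set $h=\lfloor n/L\rfloor\Delta$, or $h=T/L$ if $\Delta=0$. Then $T/(2L)\le h\le T/L$. Take $\mathcal X=\R^d/\Z^d$ with its uniform measure, and $\Theta=\Sigma(\beta,R)$. The block $\xi_j$ consists of $X_{(j-1)h}$ modulo $\Z^d$ and of the observed increments of $X$ on $[(j-1)h,jh]$.

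\begin{prop}\label{prop:reduction}
These blocks satisfy Assumption~\ref{ass:chain} with $\rho=d/\beta$ and with $\Lambda,A$ depending only on $(d,\beta,R,T,L)$. Let $D_0$ be the analogue of $D$ for continuous observation of $[0,h]$. Then, for $b,b'\in\Sigma(\beta,R)$,
\[
\|b-b'\|_1\le C_LD_0(b,b'),\qquad D_0(b,b')\le D(b,b')+C_Le_\Delta .
\]
\end{prop}

The number $L$ used below does not depend on $N$. This is why every horizon $T>0$ is sufficient.

\section{Estimation procedure}\label{sec:proc}

In this section we work under Assumption~\ref{ass:chain}. A parameter is $\sM=(p_k,\theta_k,\nu_k)_{k\in[K]}$, its mixing distribution is $G=\sum_kp_k\delta_{\theta_k}$, and $P_\sM$ is the law of $(\xi_1,\dots,\xi_L)$. We call $\theta_1,\dots,\theta_K$ the \emph{atoms} of $\sM$, even if some weights vanish. Set
\begin{equation}\label{eq:tuning}
\begin{gathered}
m=\lceil2K(4K+\rho)\rceil,\qquad L=(2K-1)(12Km+2),\\
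\varepsilon=N^{-1/(2+\rho)}\ \le\ \delta=N^{-1/(4+\rho)}\ \le\ \eta=N^{-1/m}.
\end{gathered}
\end{equation}

\subsection{Set of statistics}

\paragraph*{Restarting the chain.}
Let $Q_\theta$ be the operator with kernel $q_\theta(x,y)$, and $\Pi_\theta$ the one with kernel $\pi_\theta(y)$. Define
\[
H_\theta=\sum_{j\ge1}j\,(Q_\theta^j-\Pi_\theta).
\]
By Lemma~\ref{lem:stab}, this operator has a kernel $H_\theta(x,y)$ bounded by $2\Lambda^3$. Since $Q_\theta\Pi_\theta=\Pi_\theta Q_\theta=\Pi_\theta$, the series telescopes when multiplied twice by $I-Q_\theta$, and
\begin{equation}\label{eq:identity}
Q_\theta-(I-Q_\theta)H_\theta(I-Q_\theta)=\Pi_\theta .
\end{equation}
We imitate the left-hand side on the data. The operator $Q_\theta$ is applied exactly by waiting for one block, and $I$ by not waiting. The operator $H_\theta$ is applied approximately by weighting one block with
\[
w_c(\xi)=\frac{H_c(\xi^-,\xi^+)}{q_c(\xi^-,\xi^+)},\qquad |w_c|\le2\Lambda^4,
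\]
where $c\in\Theta$ is a guess for $\theta$.

To make this precise, call a finite sequence $(f_1,\dots,f_l)$ of bounded measurable functions on $\Xi$ a \emph{word}. Its statistic is $\prod_{j\le l}f_j(\xi_j)$. We form linear combinations of words, multiply them by concatenation, and extend the statistic by linearity. Thus a product is expanded into words before it is evaluated. For $c\in\Theta$ and $\mathbf c\in\Theta^{2K}$, set
\[
\mathsf r_c=(1)-(w_c)+(1,w_c)+(w_c,1)-(1,w_c,1),\qquad
\mathsf R_{\mathbf c}=(1)\,\mathsf r_{c_1}^{2m}\cdots\mathsf r_{c_{2K}}^{2m}.
\]
For $1\le l\le2K-1$ and functions $\boldsymbol\phi=(\phi_1,\dots,\phi_l)$ bounded by one, let $U_{\mathbf c,\boldsymbol\phi}$ be the statistic of
\[
\mathsf R_{\mathbf c}\,(\phi_1)\,\mathsf R_{\mathbf c}\,(\phi_2)\cdots\mathsf R_{\mathbf c}\,(\phi_l).
\]

\begin{prop}\label{prop:restart}
The statistic $U_{\mathbf c,\boldsymbol\phi}$ depends only on $\xi_1,\dots,\xi_L$, and $|U_{\mathbf c,\boldsymbol\phi}|\le C$. For every $\theta\in\Theta$ and every starting point $x$,
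\[
\Big|\E_\theta^x\,U_{\mathbf c,\boldsymbol\phi}-\prod_{j=1}^lS_\theta\phi_j\Big|\le C\min_{i\le2K}D(\theta,c_i)^m .
\]
\end{prop}

For $\mathcal C\subset\Theta$ and a set $\Phi$ of functions bounded by one, let $\cU(\mathcal C,\Phi)$ be the family of all $U_{\mathbf c,\boldsymbol\phi}$ with $\mathbf c\in\mathcal C^{2K}$, $\boldsymbol\phi\in\Phi^l$ and $l\le2K-1$. For a finite family $\cF$, write $\|P-P'\|_\cF=\max_{U\in\cF}|PU-P'U|$. Choosing one guess for each atom and using $\eta^m=1/N$, we obtain the following.

\begin{coro}\label{cor:moments}
Let $\mathcal C$ and $\Phi$ be finite, and suppose that every atom of $\sM$ and of $\sM'$ is within $7\eta$ of $\mathcal C$. Then, for $l\le2K-1$ and $\phi_1,\dots,\phi_l\in\Phi$,
\[
\Big|\int\prod_{j=1}^lS_\theta\phi_j\;(G-G')(d\theta)\Big|\le\|P_\sM-P_{\sM'}\|_{\cU(\mathcal C,\Phi)}+\frac CN .
\]
\end{coro}

\paragraph*{Test functions.}
Let $\Phi_u$ consist of the following functions from $\Xi$ to $[-1,1]$.
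\begin{itemize}
\item For each $c,c'\in\cN_u$, the Bayes classifier $\phi$ between $S_c$ and $S_{c'}$, with values $\pm1$. It satisfies $(S_c-S_{c'})\phi=D(c,c')$.
\item For each $c_0,\dots,c_K\in\cN_u$, one function $\phi$ such that
\begin{equation}\label{eq:annih}
S_{c_1}\phi=\dots=S_{c_K}\phi=0,\qquad S_{c_0}\phi=\operatorname{dist}\big(S_{c_0},\operatorname{span}(S_{c_1},\dots,S_{c_K})\big).
\end{equation}
It exists by the Hahn--Banach theorem in $L^1(\sum_iS_{c_i})$.
\end{itemize}
We have $\log|\Phi_u|\le Cu^{-\rho}$.

\subsection{Procedure}

We use two independent samples of size $N$, with empirical measures $P^{(1)}_N$ and $P^{(2)}_N$. Splitting a single sample in two changes only the constants. For a finite family $\cF$, let $t_\cF=\sqrt{\log(3|\cF|)/N}$.

\paragraph*{First step.}
Let $\cF_1=\cU(\cN_\eta,\Phi_\delta)$, and let $\wt\sM$ minimize $\|P_N^{(1)}-P_\sM\|_{\cF_1}/t_{\cF_1}$ over all parameters. For each of its atoms $\wt\theta_k$, choose $\wt c_k\in\cN_\delta$ within distance $\delta$. Set $V=\operatorname{span}(S_{\wt c_1},\dots,S_{\wt c_K})$. By Auerbach's lemma, $V$ has a basis of unit vectors whose coordinate functionals have norm one. Extending these functionals to $L^1(\sum_kS_{\wt c_k})$, and adding zeros if $\dim V<K$, gives functions $\Psi=\{\psi_1,\dots,\psi_K\}$ bounded by one such that
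\begin{equation}\label{eq:auerbach}
\|S\|\le\sum_{j=1}^K|S\psi_j|\qquad\text{for all }S\in V.
\end{equation}

\paragraph*{Second step.}
Define
\[
\cF_2=\cU(\cN_\eta,\Phi_\varepsilon),\qquad
\cF_3=\cU(\cN_\eta,\Phi_\eta\cup\Psi),\qquad
\cF_4=\cU(\{\wt c_1,\dots,\wt c_K\},\Psi).
\]
The estimator $\wh G$ is the mixing distribution of
\[
\wh\sM\in\operatorname*{arg\,min}_{\sM}\ \max_{1\le i\le4}\frac{\|P^{(2)}_N-P_\sM\|_{\cF_i}}{t_{\cF_i}} .
\]
Both minimizations are understood up to an additive error of one. Each criterion depends on $\sM$ through finitely many bounded expectations, so the minimizers can be selected measurably from finite sets.

\subsection{A general risk bound}

Let $\cW_D$ be the Wasserstein distance for $D$. Let $\cM_D(K_0,\gamma)$ be defined as in~\eqref{eq:sep}, with $D$ in place of the $L^1$ distance.

\begin{theo}\label{thm:general}
Under Assumption~\ref{ass:chain}, for all $K_0\in[K]$ and $\gamma\in(0,1]$,
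\[
\sup_{\cM_D(K_0,\gamma)}\E\,\cW_D(\wh G,G)\le C_\gamma
\begin{cases}
N^{-1/(4+\rho)}+N^{-1/(4(K-K_0)+2)}&\text{if }K_0<K,\\
N^{-1/(2+\rho)}&\text{if }K_0=K.
\end{cases}
\]
\end{theo}

The family $\cF_2$ handles the case $K_0=K$. Otherwise, $\cF_1$ reduces the problem to dimension $K$ at a cost $\delta$, and it remains to estimate finitely many moments. The family $\cF_4$ does so at the parametric rate, but only if every atom is close to a guess $\wt c_k$. The first step may miss a light atom, and then $\cF_4$ is biased. The family $\cF_3$ has negligible bias in all cases, but it loses a small power of $N$. We show that a missed atom improves the exponent in the moment problem by enough to absorb this loss.

The theorem is not specific to diffusions. For instance, it applies with $\rho=2d/\beta$ to Markov chains on $[0,1]^d$ with $\beta$-H\"older transition densities in $[1/\Lambda,\Lambda]$, observed for $L$ steps. The entropy bound then follows from~\eqref{eq:DvsP} below.

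\section{Rates of convergence}\label{sec:rates}

We return to model~\eqref{eq:model} and apply the procedure with $\rho=d/\beta$. If $n<L$, the estimator is arbitrary.

\subsection{General rate of convergence}

\begin{theo}\label{thm:global}
Let $v_N=N^{-\beta/(4\beta+d)}+N^{-1/(4K-2)}$. For every $T>0$,
\[
\kappa\,v_N\le\inf_{\check G}\sup_{\cM}\E\,\cW(\check G,G)\le\sup_{\cM}\E\,\cW(\wh G,G)\le C\,(v_N+e_\Delta),
\]
where the infimum is over all estimators. The lower bound remains valid if the paths are observed continuously and all $\nu_k$ equal any given known distribution.
\end{theo}

Thus $v_N$ is the minimax rate for continuous observations, and more generally whenever $e_\Delta\le v_N$. The rate has an elbow at $d/\beta=4K-6$. Below this value, a mixture of nonparametric diffusions is estimated at the same rate as a one-dimensional Gaussian location mixture. Above it, the exponent does not depend on $K$.

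\subsection{Faster rates under separation}

\begin{theo}\label{thm:local}
Let $K_0\in[K]$ and $0<\gamma\le\min(1,R/2)/K$. Set
\[
v_N(K_0)=
\begin{cases}
N^{-\beta/(4\beta+d)}+N^{-1/(4(K-K_0)+2)}&\text{if }K_0<K,\\
N^{-\beta/(2\beta+d)}&\text{if }K_0=K.
\end{cases}
\]
For every $T>0$,
\[
\kappa\,v_N(K_0)\le\inf_{\check G}\sup_{\cM(K_0,\gamma)}\E\,\cW(\check G,G)\le\sup_{\cM(K_0,\gamma)}\E\,\cW(\wh G,G)\le C_\gamma\big(v_N(K_0)+e_\Delta\big).
\]
The last sentence of Theorem~\ref{thm:global} applies here too. For $K_0=K$, the lower bound holds even if the labels are observed.
\end{theo}

The estimator depends on neither $K_0$ nor $\gamma$. For a fully separated mixture, hiding the labels costs only a constant factor, however short the paths are. A single unseparated component already changes the nonparametric exponent from $\beta/(2\beta+d)$ to $\beta/(4\beta+d)$.

\section{Clustering of diffusion paths}\label{sec:clust}

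Suppose that all components have the same initial distribution, so that only the dynamics carry information on the label. As in \citet{ddm} and \citet{dem}, consider the score
\begin{equation}\label{eq:score}
\bar F_b(X)=\sum_{i=0}^{n-1}b(X_{i\Delta})\cdot(X_{(i+1)\Delta}-X_{i\Delta})-\frac\Delta2\sum_{i=0}^{n-1}|b(X_{i\Delta})|^2,
\end{equation}
with integrals in place of sums if $\Delta=0$. From the weights and drifts of $\wh\sM$, define
\[
\wh g(X)\in\operatorname*{arg\,max}_{k\in[K]}\ \wh p_k\exp\big(\bar F_{\wh b_k}(X)\big).
\]
Let $\mathcal R(g)=\P(g(X)\ne Y)$ for a new pair $(X,Y)$. Let $\mathcal R^*$ be the Bayes risk when the model is known and the whole path is observed.

\begin{coro}\label{cor:clust}
Let $\sM\in\cM(K,\gamma)$ with $\nu_1=\dots=\nu_K$, and suppose that $X_0$ modulo $\Z^d$ has a density bounded by $\Lambda_0$. Then
\[
\E\Big[\min_{\varsigma}\mathcal R(\varsigma\circ\wh g)\Big]-\mathcal R^*\le C_{\gamma,\Lambda_0}\big(N^{-\beta/(2\beta+d)}+e_\Delta\big),
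\]
where the minimum is over the permutations of $[K]$.
\end{coro}

We do not claim that this bound on the excess risk is optimal.

\section{Discussion}\label{sec:disc}

We have determined the minimax rates for learning a finite mixture of diffusions from unlabeled paths, for every number of separated components. Paths that are long enough to mix, or long enough to be clustered, are not needed: a fixed horizon affects only the constants.

The results are statistical. The estimator searches over nets and is not computationally efficient, and the constants grow very quickly with $K$ and $1/T$. We assume that $K$, $\beta$ and $R$ are known and that the diffusion matrix is the identity. Periodicity provides the two-sided bound on the transition density, and removing it would require unbounded weights. The sharp dependence on $K$, $T$ and $\Delta$, and the existence of an efficient estimator with the same rates, remain open.

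\newpage
\begin{center}{\Large\bf Appendix}\end{center}
\appendix

\section{Technical results}

We write $\|\cdot\|_{\rm op}$ for the operator norm on $L^2(\lambda)$. It is at most the $L^2(\lambda\otimes\lambda)$ norm of the kernel.

\begin{lemma}\label{lem:stab}
Under the first item of Assumption~\ref{ass:chain}, we have $|H_\theta(x,y)|\le2\Lambda^3$. Moreover, for $\theta,c\in\Theta$,
\begin{gather}
\frac1{2\Lambda}\int\|P^x_\theta-P^x_c\|\,\lambda(dx)\le D(\theta,c)\le(1+\Lambda)\sup_x\|P_\theta^x-P_c^x\|,\label{eq:DvsP}\\
\|q_\theta-q_c\|_{L^2(\lambda\otimes\lambda)}+\|H_\theta-H_c\|_{\rm op}\le C\,D(\theta,c)^{1/2}.\label{eq:Hstab}
\end{gather}
\end{lemma}

\begin{proof}
Let $a=1-1/\Lambda\in[1/2,1)$. One step of the chain contracts differences of probability measures by the factor $a$. Hence the kernel of $Q_\theta^j-\Pi_\theta=(Q_\theta^{j-1}-\Pi_\theta)Q_\theta$ is bounded by $2\Lambda a^{j-1}$. Since $\sum_jja^{j-1}=\Lambda^2$, the first claim follows.

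A block determines its initial state, so $\|\pi_\theta-\pi_c\|_{L^1}\le D(\theta,c)$ and
\[
\Big|D(\theta,c)-\int\|P_\theta^x-P_c^x\|\,\pi_\theta(x)\lambda(dx)\Big|\le\|\pi_\theta-\pi_c\|_{L^1}.
\]
With $\pi_\theta\ge1/\Lambda$, this gives the left inequality in~\eqref{eq:DvsP}. Invariance gives $\|\pi_\theta-\pi_c\|_{L^1}\le a\|\pi_\theta-\pi_c\|_{L^1}+\sup_x\|P^x_\theta-P^x_c\|$, and the right inequality follows.

The functions $q_\theta-q_c$ and $\pi_\theta-\pi_c$ are bounded by $\Lambda$ and have $L^1$ norms at most $2\Lambda D(\theta,c)$. Their $L^2$ norms are therefore at most $CD(\theta,c)^{1/2}$. Put $\bar Q_\theta=Q_\theta-\Pi_\theta$. Then $\bar Q_\theta^j=Q_\theta^j-\Pi_\theta$ for $j\ge1$, and $\|\bar Q_\theta^j\|_{\rm op}\le Ca^j$ for $j\ge0$. By telescoping,
\[
\|\bar Q_\theta^j-\bar Q_c^j\|_{\rm op}\le Cja^j\|\bar Q_\theta-\bar Q_c\|_{\rm op}\le Cja^jD(\theta,c)^{1/2}.
\]
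Multiplying by $j$ and summing proves~\eqref{eq:Hstab}.
\end{proof}

On a cube $[-1,1]^k$ we use the maximum norm $|\cdot|_\infty$, and we denote the Wasserstein distance by $\sW$. Parts (a) and (b) of the next lemma are versions of the moment comparisons of \citet{wuyang} and \citet{doss}. Part (c) is the refinement that we need.

\begin{lemma}\label{lem:moments}
Let $k\le2K^2$. Let $\Gamma$ and $\Gamma'$ be probability measures carried by points $x_1,\dots,x_K$ and $x'_1,\dots,x'_K$ of $[-1,1]^k$, respectively. Suppose that their mixed moments of total degree at most $2K-1$ differ by at most $\mu$.
\begin{enumerate}
\item[(a)] We have $\sW(\Gamma,\Gamma')^{2K-1}\le C\mu$.
\item[(b)] Let $K_0\in[K]$, $s=2(K-K_0)+1$ and $\sigma\in(0,1]$. If $|x_i-x_j|_\infty\ge3\sigma$ for $i<j\le K_0$ and $|x_i-x_i'|_\infty<\sigma$ for $i\le K_0$, then $\sW(\Gamma,\Gamma')^s\le C\mu\sigma^{-2K}$.
\item[(c)] If, in addition, one of the $2K$ points is at distance at least $\sigma$ from each of $x_1,\dots,x_{K_0}$, then $s\ge3$ and $\sW(\Gamma,\Gamma')^{s-1}\le C\mu\sigma^{-2K}$.
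\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set formed by the $2K$ points, and let $1\le r\le2K-1$. We claim that, if every subset of $\mathcal P$ with diameter less than $\sigma$ has at most $r+1$ elements, then
\begin{equation}\label{eq:claim}
\sW(\Gamma,\Gamma')^r\le C\mu\sigma^{-2K}.
\end{equation}

Let $a$ be uniform on $[-1/k,1/k]^k$ and let $\kappa_0=1/(4K^2k)$. For $y\ne0$ we have $\P(|a\cdot y|\le\kappa_0|y|_\infty)\le\kappa_0k$. A union bound gives an $a$ with $|a\cdot(x-x')|\ge\kappa_0|x-x'|_\infty$ for all $x,x'\in\mathcal P$. The map $x\mapsto a\cdot x$ sends $\mathcal P$ bijectively to points $y_1<\dots<y_J$ of $[-1,1]$, with $J\le2K$. Any $r+2$ of them span a length at least $\kappa_0\sigma$. The moments of the two image measures differ by at most $\mu$ up to degree $2K-1$. Let $g_i=y_{i+1}-y_i$, and let $F_i$ be the difference of the two distribution functions at $y_i$. Then
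\[
\kappa_0\sW(\Gamma,\Gamma')\le\sum_{i<J}|F_i|g_i .
\]

Fix $i$ and let $f$ be the indicator of $(-\infty,y_i]$. A divided difference $f[y_l,\dots,y_{l+j}]$ with $j\ge1$ vanishes unless its nodes include $y_i$ and $y_{i+1}$. In that case $y_{l+j}-y_l\ge g_i$. If $j>r$, we also have $y_{l+j}-y_l\ge\kappa_0\sigma$. The recursion for divided differences and $g_i\le2$ give
\[
|f[y_l,\dots,y_{l+j}]|\le\Big(\frac2{g_i}\Big)^{\min(j,r)}\Big(\frac2{\kappa_0\sigma}\Big)^{(j-r)_+}\le Cg_i^{-r}\sigma^{-2K}.
\]
By Newton's formula, $f$ agrees on the nodes with a polynomial of degree at most $2K-1$ whose coefficients are bounded by $Cg_i^{-r}\sigma^{-2K}$. Hence $|F_i|\le C\mu g_i^{-r}\sigma^{-2K}$. Since $|F_i|\le1$, we get $(|F_i|g_i)^r\le|F_i|g_i^r\le C\mu\sigma^{-2K}$. This proves~\eqref{eq:claim}.

Part (a) is the case $r=2K-1$, $\sigma=1$. In (b), points from different pairs $\{x_i,x_i'\}$, $i\le K_0$, are more than $\sigma$ apart. A set of diameter less than $\sigma$ meets at most one pair, so it has at most $2+2(K-K_0)=s+1$ elements. We take $r=s$. In (c), the distant point belongs to no pair, so $K_0<K$. A set of diameter less than $\sigma$ with $s+1$ elements would contain a whole pair and all the unpaired points. It would thus contain both the distant point and some $x_i$ with $i\le K_0$, which is impossible. We take $r=s-1$.
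\end{proof}

\section{Proofs of Section~\ref{sec:model}}

\subsection{Proof of Proposition~\ref{prop:reduction}}

\paragraph*{Transition densities.}
We use the bounds of \citet{aronson}. If $a$ is measurable and $|a|\le R+1$, the solution of $dX_t=a(X_t)dt+dW_t$ has a transition density satisfying
\[
C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)},\qquad0<t\le T,
\]
where $C$ depends only on $(d,R,T)$. For periodic $a$, summing over the translates of $y$ gives $\Lambda\ge2$ such that, from every starting point,
\begin{equation}\label{eq:aronson}
\text{$X_t$ modulo $\Z^d$ has a density with values in $[1/\Lambda,\Lambda]$ for all }t\in[T/(4L),T].
\end{equation}
Taking $t=h$ proves the first item of Assumption~\ref{ass:chain}.

\paragraph*{Entropy.}
Girsanov's theorem and Pinsker's inequality give $\|P_b^x-P^x_{b'}\|\le\sqrt h\,\|b-b'\|_\infty$. By~\eqref{eq:DvsP}, $D(b,b')\le C_L\|b-b'\|_\infty$. The class $\Sigma(\beta,R)$ has $u$-nets in supremum norm of log-cardinality at most $Cu^{-d/\beta}$ \citep[Theorem~2.7.1]{vdvw}. This proves the second item.

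\paragraph*{First inequality.}
Let $f=b-b'$, and let $v$ be a periodic measurable field of unit vectors with $v\cdot f=|f|$. Consider the functional of the continuous block
\[
\zeta=\int_0^hv(X_t)\cdot\big(dX_t-b'(X_t)dt\big).
\]
Under the drift $b'$ it has law $\mathcal N(0,h)$. Under the drift $b$ it equals $B_h+\int_0^h|f|(X_t)dt$, where $B=\int v(X)\cdot dW$ is a standard Brownian motion. The last integral lies in $[0,2RT]$. The function $\chi(y)=\int_0^ydt/\cosh t$ is bounded by $2$, and $\cosh(y+t)\le e^t\cosh y$ for $t\ge0$. With expectations taken under the stationary law for $b$, we obtain
\[
2D_0(b,b')\ge\E\big[\chi(\zeta)-\chi(B_h)\big]\ge e^{-2RT}\int_{h/2}^h\E\Big[\frac{|f|(X_t)}{\cosh B_h}\Big]dt .
\]
Fix $t\in[h/2,h]$. Weighting by $\exp(\pm B_h-h/2)$ changes the drift to $b\pm v$. Thus~\eqref{eq:aronson} gives
\[
\E\,|f|(X_t)\ge\Lambda^{-1}\|f\|_1,\qquad\E\big[|f|(X_t)\cosh B_h\big]\le e^{T/2}\Lambda\|f\|_1 .
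\]
By the Cauchy--Schwarz inequality, $\E[|f|(X_t)/\cosh B_h]\ge e^{-T/2}\Lambda^{-3}\|f\|_1$. The first inequality follows.

\paragraph*{Second inequality.}
Let $\Delta>0$ and $\underline t=\Delta\lfloor t/\Delta\rfloor$. Compare the diffusion with the Euler scheme $dX_t=b(X_{\underline t})dt+dW_t$ having the same initial law. The Kullback--Leibler divergence between the laws of the continuous paths on $[0,T]$ is
\begin{equation}\label{eq:euler}
\frac12\,\E\int_0^T|b(X_t)-b(X_{\underline t})|^2dt\le Ce_\Delta^2 .
\end{equation}
By Pinsker's inequality, these laws are within $Ce_\Delta$ of each other. Let $\bar S_b$ be the law on $[0,h]$ of the Euler scheme started from $\pi_b$. Its density with respect to Brownian motion started from $\lambda$ is $\pi_b(X_0)\exp(\bar F_b)$, where the sums in~\eqref{eq:score} are restricted to $[0,h]$. This density depends only on the discrete observations, so discretization leaves $\|\bar S_b-\bar S_{b'}\|$ unchanged. Therefore
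\[
D_0(b,b')\le\|\bar S_b-\bar S_{b'}\|+2Ce_\Delta\le D(b,b')+4Ce_\Delta.\qquad\qed
\]

\section{Proofs of Section~\ref{sec:proc}}

\subsection{Proof of Proposition~\ref{prop:restart}}

Every word in $\mathsf R_{\mathbf c}$ has length at most $1+12Km$. Hence $U_{\mathbf c,\boldsymbol\phi}$ uses at most $L$ blocks, and it is bounded by $(1+8\Lambda^4)^{4Km(2K-1)}$.

Fix $\theta$ and write $Q=Q_\theta$, $\Pi=\Pi_\theta$. To a word $(f)$ of length one, associate the operator
\[
\mathsf A[f]g(x)=\int f(\xi)g(\xi^+)\,P^x_\theta(d\xi).
\]
Extend $\mathsf A$ multiplicatively to words, and then linearly. By the Markov property, the statistic of any combination $\mathsf w$ has expectation $\mathsf A[\mathsf w]1(x)$ from the starting point $x$.

We have $\mathsf A[1]=Q$. The operator $\mathsf A[w_c]$ has kernel $q_\theta H_c/q_c$, which differs from that of $H_c$ by $(q_\theta-q_c)H_c/q_c$. By~\eqref{eq:Hstab}, $\|H_\theta-\mathsf A[w_c]\|_{\rm op}\le CD(\theta,c)^{1/2}$. Identity~\eqref{eq:identity} now gives
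\[
\mathsf A[\mathsf r_c]=Q-(I-Q)\mathsf A[w_c](I-Q)=\Pi+E_c,\qquad E_c=(I-Q)\big(H_\theta-\mathsf A[w_c]\big)(I-Q),
\]
with $\|E_c\|_{\rm op}\le CD(\theta,c)^{1/2}$. The two factors $I-Q$ ensure that $\Pi E_c=E_c\Pi=0$, however poor the guess $c$ is. All cross terms in the product therefore vanish:
\[
\mathsf A[\mathsf R_{\mathbf c}]=\Pi+Q\,E_{c_1}^{2m}\cdots E_{c_{2K}}^{2m}.
\]
We have $\sup_x|Qg(x)|\le\Lambda\|g\|_{L^2}$ and $D\le2$. Hence, as an operator on bounded functions with the supremum norm,
\[
\|\mathsf A[\mathsf R_{\mathbf c}]-\Pi\|\le C\prod_{i=1}^{2K}D(\theta,c_i)^m\le C\min_iD(\theta,c_i)^m .
\]
In the same norm, $\mathsf A[\phi_j]$ and $\Pi$ are bounded by one, and $\mathsf A[\mathsf R_{\mathbf c}]$ is bounded by $C$. We replace the $l$ factors $\mathsf A[\mathsf R_{\mathbf c}]$ by $\Pi$ one at a time. The result follows from
\[
\Pi\mathsf A[\phi_1]\,\Pi\mathsf A[\phi_2]\cdots\Pi\mathsf A[\phi_l]1=\prod_{j=1}^lS_\theta\phi_j.\qquad\qed
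\]

\subsection{Proof of Theorem~\ref{thm:general}}

Let $\sM$ be the true parameter, labeled so that $\theta_1,\dots,\theta_{K_0}$ have weights and mutual distances at least $\gamma$. Since $\cW_D\le2$, we may assume that $N$ exceeds a constant depending on $\gamma$. In particular, we assume $\eta\le\gamma/(16K)$.

\paragraph*{Stochastic term.}
The entropy bounds and~\eqref{eq:tuning} give
\begin{equation}\label{eq:tol}
t_{\cF_1}\le C\delta^2,\qquad t_{\cF_2}\le C\varepsilon,\qquad t_{\cF_3}\le CN^{-1/2}\eta^{-\rho/2},\qquad t_{\cF_4}\le CN^{-1/2}.
\end{equation}
Each of these bounds absorbs the term $C/N$ in Corollary~\ref{cor:moments}. Define
\[
Z=1+\frac{\|P_{\wt\sM}-P_\sM\|_{\cF_1}}{t_{\cF_1}}+\max_{i\le4}\frac{\|P_{\wh\sM}-P_\sM\|_{\cF_i}}{t_{\cF_i}} .
\]
By the triangle inequality, $Z$ is at most $3$ plus twice the sum of the two criteria evaluated at $\sM$. If the elements of a fixed family $\cF$ are bounded by $C_0$, Hoeffding's inequality gives, for $j=1,2$ and $y^2\ge2C_0^2$,
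\[
\P\big(\|P^{(j)}_N-P_\sM\|_\cF>y\,t_\cF\big)\le2|\cF|\,(3|\cF|)^{-y^2/(2C_0^2)}\le e^{1-y^2/(2C_0^2)} .
\]
For the second criterion we apply this conditionally on the first sample. It follows that $\E Z^{2m}\le C$. The event $\mathcal E=\{Z\le\eta^{-1/2}\}$ thus satisfies $\P(\mathcal E^c)\le C\eta^m=C/N$. It suffices to bound the loss on $\mathcal E$ by $C_\gamma Z$ times the claimed rate. The rest of the proof is deterministic and takes place on $\mathcal E$.

\paragraph*{Localization.}
Given $2K$ atoms and $u\in(0,1]$, choose a point of $\cN_u$ within $u$ of each atom. For each pair of atoms, take the Bayes classifier $\phi\in\Phi_u$ between the two chosen points. Collect the values $S_\theta\phi$ in a vector $y_u(\theta)\in[-1,1]^{K(2K-1)}$. Any two of the atoms then satisfy
\begin{equation}\label{eq:embed}
D(\theta,\theta')-4u\le|y_u(\theta)-y_u(\theta')|_\infty\le D(\theta,\theta').
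\end{equation}
Here and below, we use that any coupling of two image measures lifts to a coupling of the original measures.

Let $G'$ be $\wt G$ or $\wh G$, and build $y_\delta$ from the atoms of $G$ and $G'$. Corollary~\ref{cor:moments} for $\cF_1$ and Lemma~\ref{lem:moments}(a) give
\[
\cW_D(G,G')\le C(Z\delta^2)^{1/(2K-1)}+4\delta\le CZ\delta^{1/K}\le CZ\eta^2\le C\eta^{3/2},
\]
where we used $m\ge2K(4+\rho)$. For large $N$ this is less than $\gamma\eta$. Each $\theta_k$ with $k\le K_0$ has weight at least $\gamma$, so it is at distance less than $\eta$ from an atom of $G'$. These atoms are distinct because $2\eta<\gamma$. After relabeling,
\begin{equation}\label{eq:partners}
D(\theta_k,\wt\theta_k)<\eta,\qquad D(\theta_k,\wh\theta_k)<\eta\qquad(k\le K_0).
\end{equation}
From now on, the maps $y_u$ are built from the atoms of $G$ and $\wh G$.

\paragraph*{The case $K_0=K$.}
By~\eqref{eq:embed} and~\eqref{eq:partners}, the images of $G$ and $\wh G$ under $y_\varepsilon$ satisfy the conditions of Lemma~\ref{lem:moments}(b), with $\sigma=\gamma/4$ and $s=1$. Corollary~\ref{cor:moments} for $\cF_2$ allows $\mu=CZ\varepsilon$. Hence $\cW_D(G,\wh G)\le C_\gamma Z\varepsilon+4\varepsilon$, as required.

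In the remainder, $K_0<K$ and $s=2(K-K_0)+1$.

\paragraph*{Subspace term.}
Let $\omega(\theta)=\operatorname{dist}(S_\theta,V)$. Let $G'$ be $G$ or $\wh G$, and let $\theta'$ be an atom of $G'$ with weight $p'$. Choose $c_0\in\cN_\delta$ within $\delta$ of $\theta'$, and let $\phi\in\Phi_\delta$ satisfy~\eqref{eq:annih} for $c_0,\wt c_1,\dots,\wt c_K$. Then $S_{\theta'}\phi\ge\omega(\theta')-2\delta$, while $|S_{\wt\theta_k}\phi|\le\delta$ for all $k$. Corollary~\ref{cor:moments} for $\cF_1$, with $l=2$, gives
\[
p'\big(\omega(\theta')-2\delta\big)_+^2\le\int(S_\theta\phi)^2\,G'(d\theta)\le\int(S_\theta\phi)^2\,\wt G(d\theta)+CZ\delta^2\le CZ\delta^2 .
\]
Therefore
\begin{equation}\label{eq:omega}
\sqrt{p'}\,\omega(\theta')\le C\sqrt Z\,\delta .
\end{equation}
Define $z(\theta)=(S_\theta\psi_1,\dots,S_\theta\psi_K)$, a $1$-Lipschitz map into $[-1,1]^K$. Apply~\eqref{eq:auerbach} to the difference of the points of $V$ nearest to $S_\theta$ and $S_{\theta'}$. This yields
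\begin{equation}\label{eq:lift}
D(\theta,\theta')\le K|z(\theta)-z(\theta')|_\infty+(K+1)\big(\omega(\theta)+\omega(\theta')\big).
\end{equation}
Set $\sW_*=\sW(z_\#G,z_\#\wh G)$. From~\eqref{eq:omega} and~\eqref{eq:lift},
\begin{equation}\label{eq:decomp}
\cW_D(G,\wh G)\le K\sW_*+CZ\delta .
\end{equation}
For $k\le K_0$, \eqref{eq:omega} also gives $\omega(\theta_k)\le C\gamma^{-1/2}\eta^{3/4}$. By~\eqref{eq:lift}, for large $N$,
\begin{equation}\label{eq:zsep}
|z(\theta_k)-z(\theta_l)|_\infty\ge\frac{3\gamma}{4K}\qquad(k<l\le K_0).
\end{equation}

\paragraph*{Moment term.}
We show that $\sW_*\le C_\gamma ZN^{-1/(2s)}$ by distinguishing two cases.

Suppose first that every atom of $G$ and of $\wh G$ is within $5\eta$ of $\{\theta_1,\dots,\theta_{K_0}\}$. By~\eqref{eq:partners} and $\delta\le\eta$, every such atom is within $7\eta$ of $\{\wt c_1,\dots,\wt c_K\}$. Corollary~\ref{cor:moments} then applies to $\cF_4$, and the moments of $z_\#G$ and $z_\#\wh G$ differ by at most $CZN^{-1/2}$. By~\eqref{eq:partners} and~\eqref{eq:zsep}, Lemma~\ref{lem:moments}(b) applies with $\sigma=\gamma/(4K)$. It gives $\sW_*^s\le C_\gamma ZN^{-1/2}$.

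Suppose now that some atom of $G$ or $\wh G$ is at distance more than $5\eta$ from each of $\theta_1,\dots,\theta_{K_0}$. Consider the $1$-Lipschitz map $\bar z=(z,y_\eta)$, with values in $[-1,1]^{2K^2}$. By~\eqref{eq:embed}, \eqref{eq:partners} and~\eqref{eq:zsep}, the measures $\bar z_\#G$ and $\bar z_\#\wh G$ satisfy the conditions of Lemma~\ref{lem:moments}(c) with $\sigma=\eta$. Corollary~\ref{cor:moments} for $\cF_3$ allows $\mu=CZN^{-1/2}\eta^{-\rho/2}$. Dropping coordinates does not increase $\sW$, so
\[
\sW_*^{s-1}\le CZN^{-1/2}\eta^{-\rho/2-2K}\le CZN^{-1/2+1/(4K)}\le CZN^{-(s-1)/(2s)} .
\]
Here we used $m\ge2K(4K+\rho)$ and $s\le2K$.

In both cases, \eqref{eq:decomp} gives $\cW_D(G,\wh G)\le C_\gamma Z(\delta+N^{-1/(2s)})$ on $\mathcal E$. Since $2s=4(K-K_0)+2$, the proof is complete. \qed

\section{Proofs of Section~\ref{sec:rates}}

Theorem~\ref{thm:global} is the case $K_0=1$, $\gamma=\min(1,R/2)/K$ of Theorem~\ref{thm:local}, because $\cM(1,\gamma)=\cM$ for $\gamma\le1/K$.

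\subsection{Proof of the upper bound in Theorem~\ref{thm:local}}

The loss is at most $2R$, so we may assume that $e_\Delta$ is smaller than a constant depending on $\gamma$. Then $n\ge L$, and Proposition~\ref{prop:reduction} shows that $\cM(K_0,\gamma)\subset\cM_D(K_0,\kappa\gamma)$ for some $\kappa\le1$. The same proposition gives $\cW\le C(\cW_D+e_\Delta)$. We conclude by Theorem~\ref{thm:general} with $\rho=d/\beta$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:local}}

It suffices to treat continuous observations with a fixed common initial law. Let $P_\Gamma$ be the law of the path when the mixing distribution is $\Gamma$, and let $P_0$ be the law for the zero drift. Let $\mathbf e_1$ be the first basis vector of $\R^d$.

\paragraph*{Reduction.}
Set $k=K-K_0+1$. For $\Gamma$ with at most $k$ atoms in $\Sigma(\beta,R)$, all bounded by $R/(2K)$, define
\[
G_\Gamma=\frac kK\,\Gamma+\frac1K\sum_{j=1}^{K_0-1}\delta_{jR\mathbf e_1/K}.
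\]
The heaviest atom of $\Gamma$ and the $K_0-1$ constant drifts satisfy~\eqref{eq:sep}. Kantorovich duality and convexity give
\[
\cW(G_\Gamma,G_{\Gamma'})=\frac kK\,\cW(\Gamma,\Gamma'),\qquad
\mathrm{KL}(P_{G_\Gamma},P_{G_{\Gamma'}})\le\mathrm{KL}(P_\Gamma,P_{\Gamma'}).
\]
If $k=1$, the second relation also holds for the joint laws of $(X,Y)$. It remains to construct hypotheses $\Gamma$.

\paragraph*{Nonparametric terms.}
Fix a nonzero smooth function $0\le\varphi\le1$ with compact support in $(0,1)^d$. For an integer $J\ge8$, let $\tau=\kappa_1J^{-\beta}$. For $\alpha\in\{0,1\}^{J^d}$, let $f_\alpha$ be the periodic extension of
\[
x\mapsto\tau\sum_{j\in\{0,\dots,J-1\}^d}\alpha_j\,\varphi(Jx-j)\,\mathbf e_1 .
\]
If $\kappa_1$ is small, then $f_\alpha\in\Sigma(\beta,R)$ and $\tau\le R/(2K)$. The Varshamov--Gilbert bound provides $\alpha=0$ and at least $2^{J^d/8}$ further indices, with mutual Hamming distances at least $J^d/8$. For distinct such indices,
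\[
\|f_\alpha+f_{\alpha'}\|_1\ge\|f_\alpha-f_{\alpha'}\|_1\ge\kappa\tau .
\]

If $k=1$, take $\Gamma_\alpha=\delta_{f_\alpha}$. Then $\mathrm{KL}(P_{\Gamma_\alpha},P_0)\le T\tau^2/2$.

If $k\ge2$, take $\Gamma_\alpha=(\delta_{f_\alpha}+\delta_{-f_\alpha})/2$. Under $P_0$, the process $M_t=\int_0^tf_\alpha(X_u)\cdot dX_u$ is a martingale with $d\langle M\rangle_t\le\tau^2dt$. The likelihood ratio of $P_{\Gamma_\alpha}$ up to time $t$ is $\ell_t=\cosh(M_t)e^{-\langle M\rangle_t/2}$. It\^o's formula gives $d\ell_t=\sinh(M_t)e^{-\langle M\rangle_t/2}dM_t$. Since $\E_0\cosh(2M_t)\le e^{2\tau^2t}$, we obtain
\[
\mathrm{KL}(P_{\Gamma_\alpha},P_0)\le\E_0(\ell_T-1)^2\le\tau^2\int_0^T\E_0\sinh^2(M_t)\,dt\le\frac{\tau^2T}2\big(e^{2\tau^2T}-1\big)\le C\tau^4 .
\]

In both cases the hypotheses are $\kappa\tau$ apart in $\cW$. Their divergences from $P_0$ are at most $C\tau^a$, where $a=2$ if $k=1$ and $a=4$ if $k\ge2$. Take $J=8\lceil N^{1/(a\beta+d)}\rceil$, so that $N\tau^a\le\kappa_1^aJ^d$. For small $\kappa_1$, the divergences for $N$ paths are at most $\frac1{16}\log2^{J^d/8}$. Fano's inequality \citep[Theorem~2.5]{tsybakov} then bounds the minimax risk from below by a constant times $\tau$, which is of order $N^{-\beta/(a\beta+d)}$.

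\paragraph*{Parametric term.}
Let $k\ge2$. We use moment matching, as in \citet{heinrich} and \citet{wuyang}. For $0\le j\le2k-1$, give mass $2^{2-2k}\binom{2k-1}{j}$ to the constant drift $j\tau\mathbf e_1$, where $2k\tau\le R/(2K)$. The even indices define a probability measure $\Gamma$, and the odd ones define $\Gamma'$. Each has $k$ atoms, and $\cW(\Gamma,\Gamma')\ge\tau$.

Let $\zeta=\mathbf e_1\cdot(X_T-X_0)$, which is Gaussian under $P_0$. The likelihood ratios $\ell$ and $\ell'$ of $P_\Gamma$ and $P_{\Gamma'}$ are averages of $\exp(a\zeta-a^2T/2)$ over $a=j\tau$. Their difference is a constant multiple of a finite difference in $a$, of order $2k-1$ and step $\tau$. Hence
\[
|\ell-\ell'|\le C\tau^{2k-1}e^{C|\zeta|},\qquad\ell'\ge e^{-C(1+|\zeta|)},
\]
and $\mathrm{KL}(P_\Gamma,P_{\Gamma'})\le\E_0[(\ell-\ell')^2/\ell']\le C\tau^{4k-2}$. Take $\tau=\kappa_2N^{-1/(4k-2)}$ with $\kappa_2$ small. Le Cam's two-point bound gives a minimax risk of order at least $N^{-1/(4(K-K_0)+2)}$. The larger of the two lower bounds is at least half their sum, which completes the proof. \qed

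\section{Proofs of Section~\ref{sec:clust}}

\subsection{Proof of Corollary~\ref{cor:clust}}

As in the proof of the upper bound in Theorem~\ref{thm:local}, we may assume that $n\ge L$ and that $\sM\in\cM_D(K,\gamma')$ with $\gamma'=\kappa\gamma$. Let $w=\cW_D(G,\wh G)$. By Theorem~\ref{thm:general}, it suffices to bound the excess risk by $C_{\gamma,\Lambda_0}(w+e_\Delta)$. This is immediate if $w\ge\gamma'^2/4$.

Otherwise, we can relabel $\wh\sM$ so that $D(b_k,\wh b_k)\le w/\gamma'<\gamma'/4$ for all $k$. Mass moved from $b_k$ to $\wh b_l$ with $l\ne k$ travels at least $3\gamma'/4$. Hence $\sum_k|p_k-\wh p_k|\le3w/\gamma'$.

The interval $[0,T]$ is covered by at most $2L$ blocks. At the start of each of them, the state has a density bounded by $\max(\Lambda_0,\Lambda)$. We change the drift from $b_k$ to $\wh b_k$ one block at a time and use~\eqref{eq:DvsP} for continuous blocks. This shows that the two laws of the whole path are within $C_{\Lambda_0}D_0(b_k,\wh b_k)$. By Proposition~\ref{prop:reduction}, this is at most $C_{\gamma,\Lambda_0}(w+e_\Delta)$.

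Let $\mathcal J$ be the law of $(X,Y)$. Let $\wh{\mathcal J}$ be the law with weights $\wh p_k$ under which, given $Y=k$, the path follows the Euler scheme with drift $\wh b_k$ and the true initial distribution. For $\Delta=0$ we use the diffusion itself. The bounds above and~\eqref{eq:euler} give $\|\mathcal J-\wh{\mathcal J}\|\le C_{\gamma,\Lambda_0}(w+e_\Delta)$. By Girsanov's theorem, $\wh g$ is a Bayes classifier for $\wh{\mathcal J}$. Therefore $\mathcal R(\wh g)-\mathcal R^*\le\|\mathcal J-\wh{\mathcal J}\|$. \qed

\end{document}
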